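# A TIGHT LOWER BOUND FOR THE MATRIX GEOMETRIC MEAN COMPUTATION BY RIEMANNIAN OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karcher mean of positive definite matrices is often computed by applying a Riemannian optimization method, such as the Barzilai-Borwein method, to the sum of the squared distances from the data. We determine how fast such a method can be if it sees the data only through this cost function. Suppose that the matrices have a fixed size $n\ge2$, lie within distance $R$ of the identity, and are at least polynomially many in $R$. Then $\Omega(R/\log R)$ iterations are needed in the worst case just to reach the error $R/2$. The bound holds for randomized methods with exact information, even if every iteration evaluates derivatives of any fixed order at polynomially many points. It is tight: a deterministic method reaches the error $\varepsilon\le1$ with $O(R/\log R+\log(1/\varepsilon))$ evaluations of the gradient and the Hessian, or with $n^2+1$ times as many gradients.

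*Keywords:* Riemannian optimization; Karcher mean; matrix geometric mean; Barzilai-Borwein algorithm; oracle complexity; lower bound.

## 1. Introduction

The geometric mean, or Karcher mean, of positive definite matrices $A_1,\dots,A_m$ of size $n$ is the unique minimizer $G$ of
$$f(X)=\sum_{i=1}^m\delta^2(X,A_i),\tag{1.1}$$
where $\delta$ is the affine-invariant distance. Many general-purpose solvers have been applied to (1.1), see [14]. Iannazzo and Porcelli [13] extended the Barzilai-Borwein (BB) method with nonmonotone line-search to manifolds and proved that its limit points are stationary. On (1.1) they found BB to be faster than the other first-order methods that they tested. Their theory gives no iteration count. It leaves open how much could be gained from a still better step-length, or from the Hessian, whose cost they wished to avoid.

We answer this question in the worst case, in terms of a bound $R$ on the distances $\delta(I,A_i)$. On the relevant region the Hessian of $f$ has condition number $O(R)$, so Euclidean experience suggests that about $\sqrt R$ gradients should suffice to halve the error. The guarantees known to us, for gradient methods as well as for Newton-type and path-following methods [1, 12], grow at least linearly with $R$.

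For general geodesically convex functions, curvature is known to prevent acceleration. Hamilton and Moitra [9] proved a lower bound of order $R$, up to logarithms, on the hyperbolic plane with noisy answers. Criscitiello and Boumal [5, 6] obtained $\Omega(R/\log R)$ for deterministic first-order methods with exact answers, also on positive definite matrices of fixed size, and posed the randomized case as an open question. Han [10] treated deterministic methods of higher order. Tight deterministic bounds for Lipschitz functions on hyperbolic spaces of large dimension are given in [4, 18].

None of these results applies to (1.1). Their hard functions are either single squared distances hidden by noise, or functions built for the purpose, for instance by adding bumps that alter one answer and preserve the others. The function (1.1) is real analytic, and moving one matrix affects all the answers at once. There was even reason to hope for a fast method, since squared distances are horospherically convex, and in hyperbolic space the minimizer of a function of that class can be localized with $O(\log R)$ gradients [7].

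Our main result is a lower bound for (1.1) itself. For fixed $n\ge2$ and $m$ at least polynomial in $R$, a method that only evaluates $f$ and its derivatives can guarantee no error smaller than $R-O(N\log R)$ after $N\ge1$ iterations. This remains true with randomization, with derivatives of any fixed order, and with polynomially many evaluations per iteration. It covers the BB method with every choice of step-length, line-search, retraction and vector transport.

Our second result is a method that progresses at this speed. Hence, for fixed $n\ge2$ and large $m$, the number of evaluations needed to reach a fixed accuracy is $\Theta(R/\log R)$, with or without the Hessian.

Section 2 fixes the notation and the model of computation. The lower bound is proved in Section 3 and the matching method is analyzed in Section 4. Section 5 lists what remains open.

## 2. Preliminaries on the Karcher mean and on queries

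Let $\mathcal P_n$ be the manifold of Hermitian positive definite matrices, with scalar product $\langle U,V\rangle_X=\operatorname{trace}(X^{-1}UX^{-1}V)$. Its distance and exponential map are
$$\delta(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F,\qquad \operatorname{Exp}_X(V)=X\exp(X^{-1}V).$$
Congruences are isometries, see [2]. We write $\nabla$ for the Riemannian gradient and set $F=f/(2m)$. Then $\nabla F(X)=-\frac1m\sum_i\operatorname{Exp}_X^{-1}(A_i)$. The function $F$ is $1$-strongly geodesically convex, so that
$$\delta^2(X,G)\le2\,(F(X)-F(G))\le\|\nabla F(X)\|^2.\tag{2.1}$$
The data have *radius* $R$ if $\delta(I,A_i)\le R$ for all $i$. In that case the trivial approximation $I$ has error $\delta(I,G)\le R$.

A *query of order $p$* at $X\in\mathcal P_n$ returns the exact values of all partial derivatives of $f$ at $X$ of order $0,\dots,p$, in real linear coordinates on the Hermitian matrices. These are $\binom{n^2+p}{p}$ numbers, and they determine the Riemannian derivatives up to order $p$.

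A *$(p,q)$-method* knows $n$, $m$ and $R$, and works in rounds. In each round it submits $q$ queries of order $p$, anywhere in $\mathcal P_n$. After $N$ rounds it returns a matrix $X_N$. The queries and the output are arbitrary Borel functions of the earlier answers and of a random seed. The arithmetic mean of the data is a common starting point, so in the lower bound we disclose it together with the answers of the first round.

## 3. A lower bound for all methods based on the cost function

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Let $n\ge2$, $p,q\ge1$, $R\ge2$, and*
$$T=R\,q\binom{n^2+p}{p},\qquad m\ge T^C.$$
*There is a probability distribution on the data of radius $R$, consisting of $m$ real matrices of determinant one, such that every $(p,q)$-method satisfies, for every $N\ge0$,*
$$\Pr\big[\delta(X_N,G)\ge R-C(N+1)\log T\big]\ge1-1/T.$$

In the hard data, nearly all matrices coincide with one hidden matrix, which essentially determines the mean. The others are arranged in levels that close in on it. A small displacement of level $j$ will compensate exactly, in the answers of the first $j$ rounds, for the position of everything that lies deeper. Arguments that disclose one level per round are familiar from Euclidean parallel complexity [15]. The new point is the exact compensation, which occupies Lemmas 3.3–3.5.

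Throughout this section, $C_0,C_1,\dots$ are absolute constants and
$$L=\lceil R\rceil,\qquad\nu=q\binom{n^2+p}{p},\qquad K=3n^2\nu L.$$
Note that $K\ge60L$ and $T\le K\le T^3$. The data will lie on the horocycle
$$A(t)=\frac1\eta\begin{bmatrix}t^2+\eta^2&t\\t&1\end{bmatrix}\oplus I_{n-2},\qquad\eta=3e^{-R/\sqrt2}<1.$$
Both $A(t)$ and $A(t)^{-1}$ are quadratic polynomials in $t$, positive definite for real $t$.

LEMMA 3.2. *For distinct $s,t\in[0,1]$ we have $\delta(I,A(t))\le R$ and*
$$\delta(A(s),A(t))\ge2R-2\sqrt2\,\log(3/|t-s|).$$

*Proof.* The leading blocks of $A(t)$ and of $A(s)^{-1}A(t)$ have determinant one. In each case the distance is $\sqrt2\log\lambda$, where $\lambda\ge1$ is the larger eigenvalue of the block. The first block has trace at most $3/\eta$, so $\lambda\le3/\eta$. The second has trace $2+(t-s)^2/\eta^2$, so $\lambda\ge(t-s)^2/\eta^2$. □

Each answer is a sum over the data of a function of $t$. We must show that no linear combination of these functions varies too abruptly, however much cancellation the method arranges. The next lemma uses the Frobenius factorization by Wronskians, a classical tool for counting zeros, see [17, 3]. Growth estimates such as (3.1) are studied in [16].

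LEMMA 3.3. *Let $\Sigma\subset\mathbb C$ have at most $K$ points. Suppose that on each open disc in $\mathbb C\setminus\Sigma$ a nonzero holomorphic map $Y$ with at most $K$ components is given, such that:*

*(a) on the intersection of two discs, the two maps differ by a constant unitary matrix;*

*(b) $\|Y(t)\|\le c(1+|t|)^2$, with $c$ independent of the disc;*

*(c) on discs with real center, $Y(t)$ is real for real $t$.*

*Let $h,B>0$ and let $s$ be uniformly distributed on a real interval of length $Bh$. With probability at least $1-96K^4B^{-1/2}$, the disc $|t-s|<72h$ avoids $\Sigma$, and on it every real linear combination $\varphi$ of the components of $Y$ satisfies*
$$\max_{|t-s|\le3h}|\varphi(t)|\le e^{C_1K^2}\max_{[s,s+h]}|\varphi|.\tag{3.1}$$

*Proof.* Let $D\le K$ be the dimension of the span of the components of $Y$. By (a), it is the same for all discs. For $1\le k\le D$ let
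$$\omega_k=Y\wedge Y'\wedge\dots\wedge Y^{(k-1)}.$$
By (a), $\|\omega_k\|$ is a well-defined function on $\mathbb C\setminus\Sigma$. By the Wronskian criterion for linear independence, its zeros are isolated.

Cauchy's estimates and (b) give $\|Y^{(i)}(t)\|=O(|t-a|^{-i})$ near $a\in\Sigma$, and $\|Y^{(i)}(t)\|=O(|t|^2)$ at infinity. Hence the subharmonic function
$$u_k(t)=\log\|\omega_k(t)\|+k^2\sum_{a\in\Sigma}\log|t-a|$$
is bounded above near $\Sigma$ and extends subharmonically to $\mathbb C$. At infinity it is at most $3K^3\log|t|+O(1)$. By the representation theorem for subharmonic functions of logarithmic growth [11, Ch. 4], there is a positive measure $\sigma_k$ of mass at most $3K^3$ such that
$$u_k(t)-u_k(s)=\int\log\frac{|t-a|}{|s-a|}\,d\sigma_k(a)$$
whenever $u_k(s)$ is finite.

Let $\sigma$ be the sum of the $\sigma_k$ and of a mass $K^2$ at each point of $\Sigma$. Its total mass is at most $4K^4$. Put
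$$U(s)=\int\Big(\frac{18h}{|s-a|}\Big)^{1/2}d\sigma(a).$$
For every $a$, the expectation of $|s-a|^{-1/2}$ is at most $2\sqrt2\,(Bh)^{-1/2}$. Thus the expectation of $U(s)$ is at most $48K^4B^{-1/2}$. With the stated probability we therefore have $U(s)\le1/2$ and $\omega_k(s)\ne0$ for all $k$.

Fix such an $s$. It has distance at least $72h$ from $\Sigma$. We have $\log(1+x)\le\sqrt x$ for $x\ge0$, and $-\log(1-x)\le\sqrt x$ for $0\le x\le1/4$. It follows that
$$\|\omega_k(t)\|\le e^{U(s)}\|\omega_k(s)\|\le2\|\omega_k(s)\|,\qquad|t-s|\le18h.\tag{3.2}$$

Change the variable so that $s=0$ and $h=1$. Orthonormalize the real vectors $Y(0),\dots,Y^{(D-1)}(0)$ to obtain $e_1,\dots,e_D$, and set $\varphi_k=e_k^TY$. The Wronskian $W_k$ of $\varphi_1,\dots,\varphi_k$ is the component of $\omega_k$ along $e_1\wedge\dots\wedge e_k$. Thus $|W_k|\le\|\omega_k\|$, with equality at $0$. In particular, the $\varphi_k$ are a basis of the span of the components.

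By (3.2), $|W_k/W_k(0)|\le2$ for $|t|\le18$. For $|t|\le3$, the Schwarz lemma gives $|W_k/W_k(0)-1|\le1/2$, and Cauchy's estimate gives $|W_k'/W_k(0)|\le2/15$. With $W_0=1$, the functions
$$b_k=W_k'/W_k-W_{k-1}'/W_{k-1}$$
are therefore holomorphic and bounded by $1$ for $|t|\le3$. They are real on the real axis.

Given $\varphi\ne0$, let $v_0=\varphi$ and $v_k=W(\varphi_1,\dots,\varphi_k,\varphi)/W_k$, where $W$ denotes the Wronskian. Then
$$v_k=v_{k-1}'-b_kv_{k-1},\qquad v_D=0.$$
Indeed, as functions of $\varphi$, both sides of the recurrence are monic differential operators of order $k$ that annihilate $\varphi_1,\dots,\varphi_k$.

The vector $v=(v_0,\dots,v_{D-1})$ satisfies $\|v'\|_\infty\le2\|v\|_\infty$. Scale $\varphi$ so that $\|v(0)\|_\infty=1$. Gronwall's inequality gives $|\varphi|\le e^6$ for $|t|\le3$. It also shows that some $v_k$ has modulus at least $1/2$ on $[0,1/10]$.

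Suppose that $|v_i|\ge a>0$ on a subinterval of $[0,1/10]$ of length $l$, with $i\ge1$. Let $\beta$ be the primitive of $b_i$ that vanishes at its left end. The derivative of $e^{-\beta}v_{i-1}$ is $e^{-\beta}v_i$, which has constant sign and modulus at least $ae^{-l}$. On one of the two outer quarters of the subinterval we thus have
$$|v_{i-1}|\ge ale^{-2l}/4\ge al/5.$$
Applying this $k$ times yields $\max_{[0,1]}|\varphi|\ge\frac12\,50^{-k}2^{-k(k-1)}$, which proves (3.1). □

For a set $\mathcal Q$ of at most $qL$ query points, let $\mathcal V(\mathcal Q)$ be the real span of $1,t,t^2$ and of the analytic functions
$$t\mapsto\partial_X^\alpha\,\delta^2(X,A(t)),\qquad X\in\mathcal Q,\quad|\alpha|\le p.$$
Let $\Lambda=C_0K^4$, where $C_0$ is a sufficiently large integer. We call a compact interval $J$ of length $h$ *regular for $\mathcal Q$* if
$$h\max_J|\psi''|\le\Lambda\max_J|\psi'|\qquad\text{for all }\psi\in\mathcal V(\mathcal Q).\tag{3.3}$$
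This is a closed condition on $J$ and on the query points.

LEMMA 3.4. *If $s$ is uniformly distributed on an interval of length $Bh$, then $[s,s+h]$ is regular for $\mathcal Q$ with probability at least $1-96K^4B^{-1/2}$.*

*Proof.* For small $\theta>0$, make two replacements in the generators of $\mathcal V(\mathcal Q)$. First, replace $\delta^2(X,A)=\operatorname{trace}\log^2(X^{-1}A)$ by
$$\theta^{-2}\operatorname{trace}\big((X^{-1}A)^\theta+(X^{-1}A)^{-\theta}-2I\big).$$
Second, replace $\partial_X^\alpha$ by the forward difference quotient with increment $\theta$. These quotients involve at most $\nu L$ points $Z\in\mathcal P_n$ in all. The displayed expression is jointly analytic in $X$, $A$ and $\theta$, also at $\theta=0$. So each $\psi\in\mathcal V(\mathcal Q)$ is the limit, in $C^2$ on compact intervals, of the corresponding function $\psi_\theta$.

For each $Z$, the eigenvalues $\lambda(t)$ of $Z^{-1}A(t)$, $t\in\mathbb C$, and their inverses are $O((1+|t|)^2)$. The discriminant of the square-free part of the characteristic polynomial is therefore a nonzero polynomial in $t$ of degree at most $2n^2$. Let $\Sigma$ consist of the zeros of all these discriminants, so that $|\Sigma|\le2n^2\nu L\le K$.

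On a disc that avoids $\Sigma$, the distinct eigenvalues are holomorphic and have constant multiplicities. Let $Y$ list $1,t,t^2$ and all the functions $\lambda(t)^{\pm\theta}$, using real logarithms on the real axis when the disc has real center. There are at most $3+2n\nu L\le K$ components. Two such lists differ by a permutation and by constant factors of modulus one. Hence Lemma 3.3 applies.

Let $s$ be a point at which its conclusion holds, and change the variable so that $s=0$ and $h=1$. The function $\varphi=\psi_\theta-\psi_\theta(0)$ is a real combination of the components of $Y$. Unless it vanishes, normalize it by $\max_{[0,1]}|\varphi'|=1$. By (3.1), its $i$th Taylor coefficient is at most $e^{C_1K^2}3^{-i}$ in modulus.

There is thus a Taylor polynomial $P$ of degree at most $C_2K^2$ such that $|\varphi'-P'|\le1$ and $|\varphi''-P''|\le1$ on $[0,1]$. Markov's inequality for polynomials gives
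$$\max_{[0,1]}|P''|\le2(C_2K^2)^2\max_{[0,1]}|P'|\le4C_2^2K^4.$$
So every $\psi_\theta$ satisfies (3.3), provided that $C_0\ge4C_2^2+1$.

Finally, take a sequence $\theta\to0$. By Fatou's lemma, with the stated probability $s$ satisfies the conclusion of Lemma 3.3 for infinitely many terms of the sequence. For such $s$, inequality (3.3) passes to the limit. □

We can now define the distribution. Let
$$M=2K^4\Lambda,\qquad B=M^6,\qquad m_0=2L^2M,\qquad\mu=\lfloor m/m_0\rfloor,\qquad h_j=B^{-2j}.$$
If $C$ is large enough, then $m\ge m_0$, so $\mu\ge1$ and $m/\mu\le2m_0$.

Take independent uniform variables $\xi_1,\dots,\xi_{L+1}\in[0,1]$ and $u_1,\dots,u_L\in\Omega$, where
$$\Omega=\prod_{i=1}^M\Big(\frac{i-1}M,\frac iM\Big).$$
Set
$$s_0=0,\qquad s_j=s_{j-1}+Bh_j\xi_j,\qquad J_j=[s_j,s_j+h_j],\qquad z=s_{L+1}.$$
For $1\le j\le L$, *level $j$* consists of the matrices $A(s_j+h_ju_{j,i})$, $i=1,\dots,M$, each repeated $\mu$ times. All the remaining matrices equal $A(z)$.

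For $0\le j\le L$, the parameters of all matrices outside the levels $1,\dots,j$ lie in
$$[s_j,\;s_j+2h_j/B].\tag{3.4}$$
In particular, all parameters lie in $[0,1]$, and the data have radius $R$. The levels contain at most $m/(2L)$ matrices, so (2.1) gives
$$\delta(G,A(z))\le\|\nabla F(A(z))\|\le\frac{2R}{2L}\le1.\tag{3.5}$$

Fix a deterministic $(p,q)$-method. Let $\tau_j$ be the *transcript* of its first $j$ rounds, that is, the list of answers. Let $\tau_j'$ be the transcript of its first $j$ rounds on the *truncated data*, in which the levels $1,\dots,j$ are kept and all other matrices are replaced by $A(s_j)$. We call a transcript of $j$ rounds *regular* if $J_j$ is regular for the queries made in it.

LEMMA 3.5. *Let $1\le j\le L$, and fix all the random variables except $u=u_j$. For every Borel set $E$ of regular transcripts,*
$$\Pr[\tau_j\in E]\le\Pr[\tau_j'\in E]+2K^{-2}.$$

*Proof.* Each answer has the form $\sum_{i=1}^m\psi(t_i)$, where the $t_i$ are the parameters of the data and $\psi\in\mathcal V(\mathcal Q)$ is determined by the earlier answers. The arithmetic mean corresponds to $\psi=t$ and $\psi=t^2$.

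Discard every answer whose function lies in the span of $1$ and of the earlier functions. It is determined by the earlier answers, in the same way for both sets of data. A transcript then becomes a vector $y\in\mathbb R^d$, where $d\le K$ may depend on the transcript. Its functions $\psi_1,\dots,\psi_d$ have linearly independent derivatives, on every interval by analyticity. The function $\psi_k$ depends only on $y_1,\dots,y_{k-1}$.

We first fix a regular transcript $y$ and keep its functions frozen. Let $S_y(u)$ and $S_y'(u)$ be the vectors of their sums over the true data and over the truncated data. Then $\tau_j=y$ if and only if $S_y(u)=y$, and similarly for $\tau_j'$ and $S_y'$.

Rescale $J_j$ to $[0,1]$ and choose $x_1,\dots,x_d\in[0,1]$ that maximize $|\det(\psi_k'(x_l))|$. An invertible linear map turns $(\psi_k)$ into a vector $\Psi=(\Psi_k)$ for which $(\Psi_k'(x_l))$ is the identity matrix. Cramer's rule and maximality give $|\Psi_k'|\le1$ on $[0,1]$. By (3.3), $|\Psi_k''|\le\Lambda$.

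After one invertible affine change of coordinates in $\mathbb R^d$, common to both maps, we have
$$S_y'(u)=\sum_{i=1}^M\Psi(u^{(i)}),\qquad S_y(u)=S_y'(u)+\Delta,$$
where the $u^{(i)}$ are the coordinates of $u$ and $\Delta$ is constant. By (3.4),
$$\|\Delta\|_\infty\le\frac m\mu\cdot\frac2B\le\frac\rho2,\qquad\rho:=\frac{8m_0}B.$$

Since $\Lambda/M<1$, no two of the $x_l$ lie in the same cell $[(i-1)/M,i/M]$. For each $l$ choose a cell containing $x_l$, and let $v_l$ be the corresponding coordinate of $u$. On the product of these $d$ cells, the map $\Pi(v)=\sum_l\Psi(v_l)$ satisfies
$$\|D\Pi-I\|_\infty\le K\Lambda/M=1/(2K^3).\tag{3.6}$$
Thus $\Pi$ is injective, and $S_y$ and $S_y'$ are submersions on $\Omega$.

Suppose that $u$ has distance greater than $\rho$ from $\partial\Omega$. By (3.6), the map $w\mapsto w-\Pi(w)+\Pi(v)+\Delta$ is a contraction of the closed ball $\|w-v\|_\infty\le\rho$ into itself. Its fixed point solves $\Pi(w)=\Pi(v)+\Delta$. Replacing $v$ by $w$ defines a smooth injective map $\Phi$ that moves each coordinate of $u$ by at most $\rho$ and satisfies
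$$S_y'\circ\Phi=S_y,\qquad|\det D\Phi|=\frac{|\det D\Pi(v)|}{|\det D\Pi(w)|}\ge1-K^{-2}.\tag{3.7}$$

Choose continuous functions $\chi,\chi':\Omega\to[0,1]$ with compact support, independently of $y$. Let $\chi$ vanish within distance $2\rho$ of $\partial\Omega$ and equal $1$ at distance at least $3\rho$. Let $\chi'$ equal $1$ at distance at least $\rho$.

As $S_y$ is a submersion, the image under $S_y$ of the measure $\chi(u)\,du$ has the continuous density
$$\pi_y(w)=\int_{S_y^{-1}(w)}\frac{\chi}{\operatorname{Jac}S_y}\,d\mathcal H^{M-d}.$$
Here $\mathcal H^{M-d}$ is the Hausdorff measure and $\operatorname{Jac}S=\det(DS\,DS^T)^{1/2}$. Define $\pi_y'$ in the same way from $S_y'$ and $\chi'$. By (3.7), $(1-K^{-2})\pi_y\le\pi_y'$ almost everywhere. By continuity this holds everywhere, and in particular
$$(1-K^{-2})\,\pi_y(y)\le\pi_y'(y).\tag{3.8}$$

We now let the functions depend on the answers again. If $E_d$ is the part of $E$ of length $d$, we claim that
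$$\int_\Omega\chi(u)\,1_{E_d}(\tau_j(u))\,du=\int_{E_d}\pi_y(y)\,dy.\tag{3.9}$$
Apply the coarea formula [8, §3.2] to the first answer, which is a fixed smooth function of $u$. On each of its level sets the second answer is again a fixed smooth function. Apply the formula on that level set, and continue in this way.

A level set whose values $(y_1,\dots,y_k)$ do not extend to an element of $E_d$ contributes nothing. If they extend to $y\in E_d$, then the level set and the next answer are given by the first $k+1$ components of the submersion $S_y$, so the step is legitimate. By Gram–Schmidt orthogonalization, the $d$ successive Jacobians multiply to $\operatorname{Jac}S_y$. This proves (3.9), using only Borel dependence of the queries on the answers.

The same formula holds for $\tau_j'$, $\chi'$ and $\pi_y'$. Summing over $d$ and using (3.8), we obtain
$$(1-K^{-2})\,\mathbb E\big[\chi(u)1_E(\tau_j)\big]\le\Pr[\tau_j'\in E].$$
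Since $m_0\le M^2$, we also have $\Pr[\chi(u)<1]\le6\rho M^2\le48M^{-2}\le K^{-2}$. The lemma follows. □

*Proof of Theorem 3.1.* The distribution does not depend on the method, so we may fix the seed. We may also assume $N\le L$, since otherwise the claimed bound is negative.

Let $\xi=(\xi_1,\dots,\xi_{L+1})$, and let $\gamma_j$ be the total variation distance between the laws of $(\xi,\tau_j)$ and $(\xi,\tau_j')$. Clearly $\gamma_0=0$.

The queries of the first $j$ rounds are determined by the transcript of the first $j-1$ rounds. The transcript $\tau_{j-1}'$ does not depend on $\xi_j$. By Lemma 3.4, the probability that $J_j$ is not regular for the queries determined by $\tau_{j-1}'$ is at most $96K^4M^{-3}\le K^{-2}$. Therefore $\tau_j$ is not regular with probability at most $\gamma_{j-1}+K^{-2}$.

Given any Borel event in $(\xi,\tau_j)$, apply Lemma 3.5 to its regular part and average over the fixed variables. This gives $\gamma_j\le\gamma_{j-1}+3K^{-2}$. Hence
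$$\gamma_N\le3LK^{-2}\le1/(20K).$$

Let $X_N'$ be the output computed from $\tau_N'$. It does not depend on $\xi_{N+1}$. Conditionally on all the other variables, $z$ is uniform on an interval of length $B^{-2N-1}$. Put
$$r=R-\sqrt2\,\log(3B^{2N+2}).$$
By Lemma 3.2 and the triangle inequality, the set of $t\in[0,1]$ with $\delta(X_N',A(t))<r$ has diameter at most $B^{-2N-2}$. So $\delta(X_N',A(z))<r$ has probability at most $1/B$.

It follows that $\delta(X_N,A(z))<r$ has probability at most $1/B+\gamma_N\le1/T$. By (3.5), with probability at least $1-1/T$ we have $\delta(X_N,G)\ge r-1$. Since $\log B=O(\log T)$, the theorem follows. □

REMARK 3.6. Algorithm 1 of [13], started at the identity or at the arithmetic mean, is a $(1,1)$-method. If polynomially many trial points of a line-search are evaluated in a single round, $\log T$ changes only by a constant factor. The same is true if Hessians are supplied.

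REMARK 3.7. Some hypothesis on $m$ is necessary, since for $m=1$ a single gradient reveals $G$. The theorem also does not cover procedures that use the individual $A_i$, for instance to construct a starting point. Indeed, in our distribution a randomly chosen data matrix is usually close to $G$.

## 4. A method that attains the bound

We now show that a progress of order $\log R$ per query is possible. The curvature of $F$ along a geodesic grows at most exponentially. So, if it is moderate in the direction of the gradient, a step of length proportional to $\log R$ is safe. If it is large, a short step reduces the gradient considerably, and this cannot happen often. The last phase is a Newton method with bounded steps, of the kind used in [1].

In the algorithm, $\ell=(\log R)/40$ and $R_0$ is a sufficiently large absolute constant. At each point, $\widetilde H$ is any self-adjoint operator within $(10R)^{-3}$ of $\operatorname{Hess}F$ in operator norm.

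**Algorithm 1.** *Set $X=I$, and write $g=\nabla F(X)$ throughout. If $R<R_0$, skip Step 1.*

1. *While $\|g\|\ge R^{19/20}$, set $u=g/\|g\|$ and do one of the following.*
   - *Short step. If $\langle\widetilde Hu,u\rangle>R^{1/2}$, replace $X$ by $\operatorname{Exp}_X(-g/(5R))$.*
   - *Long step. Otherwise set $\alpha=\ell/\|g\|$ and $\psi=F+\delta^2(\cdot,X)/(2\alpha)$. Starting from $Y_0=\operatorname{Exp}_X(-\alpha g)$, compute six Riemannian Newton iterates $Y_1,\dots,Y_6$ for $\psi$, with $\widetilde H$ in place of $\operatorname{Hess}F$. Replace $X$ by $Y_6$.*
2. *While $\|g\|>\varepsilon$, let $v$ minimize $\langle g,v\rangle+4\langle\widetilde Hv,v\rangle$ over $\|v\|\le1$, and replace $X$ by $\operatorname{Exp}_X(v)$.*

THEOREM 4.1. *Let $R\ge2$ and $0<\varepsilon\le1$. For all $n$, $m$ and all data of radius $R$, Algorithm 1 returns $X$ with $\delta(X,G)\le\varepsilon$ after*
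$$O\big(R/\log R+\log(1/\varepsilon)\big)$$
*queries of order two, with an absolute implied constant. It can also be run with $n^2+1$ times as many queries of order one.*

The proof uses a third-derivative estimate. Bounds of this type for the squared distance on $\mathcal P_n$ are due to Hirai, Nieuwboer and Walter [12]. We include a proof of the form that we need.

LEMMA 4.2. *Let $\psi=\frac12\sum_iw_i\delta^2(\cdot,A_i)$ with $w_i>0$, and let $H$ be its Hessian. The eigenvalues of $H$ at $X$ lie between $\sum_iw_i$ and $\sum_iw_i(1+\delta(X,A_i))$. If $U$ is parallel along a geodesic with velocity $V$, then*
$$\Big|\frac d{ds}H(U,U)\Big|\le2\|U\|\,H(U,U)^{1/2}H(V,V)^{1/2}.\tag{4.1}$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to treat $\psi=\frac12\delta^2(\cdot,A)$. After a congruence, the geodesic is $e^{sV}$ and we work at $s=0$. Parallel transport is the congruence by $e^{sV/2}$. In the parallel frame the gradient is $-\log A_s$, where $A_s=e^{-sV/2}Ae^{-sV/2}$.

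Differentiating in an eigenbasis of $A$, with eigenvalues $a_i$, gives
$$H(U,U)=\sum_{i,j}c_{ij}|U_{ij}|^2,\qquad c_{ij}=\frac{a_i+a_j}2\cdot\frac{\log a_i-\log a_j}{a_i-a_j},$$
with $c_{ij}=1$ if $a_i=a_j$. The eigenvalue bounds follow from $1\le x\coth x\le1+|x|$, applied to $x=\frac12\log(a_i/a_j)$.

For $r>0$ let $S=A_s(A_s+rI)^{-1}$. At $s=0$ its eigenvalues are $x_i=a_i/(a_i+r)$. Set $k_{ij}=x_i(1-x_j)+x_j(1-x_i)\in[0,1]$. Then
$$\int_0^\infty k_{ij}\,\frac{dr}r=2c_{ij},\qquad(x_i-x_j)^2=k_{ij}-\tfrac12(k_{ii}+k_{jj}).$$
These identities, which hold equally for each $A_s$, give
$$H(U,U)=\|U\|_F^2+\frac12\int_0^\infty\|SU-US\|_F^2\,\frac{dr}r.\tag{4.2}$$

The derivative $\dot S=-\frac12\big((I-S)VS+SV(I-S)\big)$ has entries $-\frac12k_{ij}V_{ij}$. Since $k_{ij}^2\le k_{ij}$,
$$\int_0^\infty\|\dot S\|_F^2\,\frac{dr}r\le\frac12H(V,V).$$
Differentiate (4.2), and use $\|\dot SU-U\dot S\|_F\le2\|U\|_F\|\dot S\|_F$ together with the Cauchy–Schwarz inequality. The result is (4.1). □

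We use two consequences of (4.1). Along a unit-speed geodesic, $H(V,V)$ changes by a factor of at most $e^{2s}$ over a distance $s$. Also, where $\|H\|\le\beta$, the Hessian is $2\beta$-Lipschitz with respect to parallel transport.

*Proof of Theorem 4.1.* We shall see that no step increases $F$. Thus every iterate has $F(X)\le F(I)\le R^2/2$, which implies $\|g\|\le R$ and $\delta(I,X)\le2R$. All the points used below lie in the ball of radius $3R$ about $I$. There the eigenvalues of $H=\operatorname{Hess}F$ lie in $[1,5R]$.

By the Lipschitz bound, difference quotients of $\nabla F$ along an orthonormal basis, with increment $(10R)^{-4}/n$, give an admissible $\widetilde H$ after symmetrization. This costs $n^2$ extra gradients, so it remains to count the steps. We write $\Gamma=F(X)-F(G)$ and identify tangent spaces along each step by parallel transport.

*Short steps.* The step has length at most $1/5$ and decreases $F$, since $\|H\|\le5R$. Along it, $H(u,u)\ge e^{-2/5}R^{1/2}/2\ge R^{1/2}/3$. The new gradient is $g^+=(I-\bar H/(5R))g$, where $\bar H$ is the average of $H$ along the step. Hence
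$$\|g^+\|^2\le\|g\|^2-\frac{\langle\bar Hg,g\rangle}{5R}\le\|g\|^2\Big(1-\frac{R^{-1/2}}{15}\Big),$$
and therefore
$$\|g^+\|\le\|g\|-R^{9/20}/30.\tag{4.3}$$

*Long steps.* Along the geodesic from $X$ to $Y_0$, which has length $\ell$, we have
$$H(u,u)\le2R^{1/2}e^{2\ell}=2R^{11/20},\qquad\|Hu\|\le\big(5R\,H(u,u)\big)^{1/2}\le4R^{31/40}.$$
Put $e_i=\alpha\|\nabla\psi(Y_i)\|$. Since $\nabla\psi(Y_0)=\nabla F(Y_0)-g$ and $\alpha\le\ell R^{-19/20}$, we get
$$e_0\le4\ell^2R^{-7/40}\le R^{-6/40}$$
for $R\ge R_0$.

Within distance $\ell+1$ of $X$, the eigenvalues of $\alpha\operatorname{Hess}\psi$ lie between $1$ and $5R\alpha+\ell+2\le R^{3/40}$. The Newton step from $Y_i$ has length at most $e_i$. As long as it stays in this region, the Lipschitz bound for $\operatorname{Hess}\psi$ gives
$$e_{i+1}\le R^{3/40}e_i^2+R^{-3}e_i.$$
So $\zeta_i=2R^{3/40}e_i$ satisfies $\zeta_0\le R^{-1/20}$ and $\zeta_{i+1}\le\max\{\zeta_i^2,R^{-3}\}$. By induction the six steps have total length less than $1$, and $e_6\le R^{-3}$.

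Let $Z$ be the minimizer of $\psi$. By strong convexity, $\delta(Y_6,Z)\le e_6$ and $\delta(X,Z)\le\alpha\|g\|$. Hence $\|\nabla F(Z)\|=\delta(X,Z)/\alpha\le\|g\|$, and
$$\|\nabla F(Y_6)\|\le\|g\|+5R^{-2}.\tag{4.4}$$
Moreover,
$$F(Z)\le\psi(Y_0)=F(Y_0)+\tfrac12\ell\|g\|\le F(X)-\tfrac12\ell\|g\|+\ell^2R^{11/20}.$$
Since $F(Y_6)\le F(Z)+(R+1)R^{-3}$, it follows that $F(Y_6)\le F(X)-\ell\|g\|/3$.

By (2.1), $\|g\|\ge\sqrt\Gamma$, so each long step decreases $\sqrt\Gamma$ by at least $\ell/6$. There are thus at most $6R/\ell=O(R/\log R)$ long steps. By (4.4), together they increase $\|g\|$ by at most $1$. By (4.3), there are $O(R^{11/20})$ short steps.

*Step 2.* For $\|v\|\le1$, Taylor's formula and the exponential bound on $H(v,v)$ give
$$\tfrac1{16}\langle\widetilde Hv,v\rangle\le F(\operatorname{Exp}_Xv)-F(X)-\langle g,v\rangle\le4\langle\widetilde Hv,v\rangle.$$
Let $a=\max\{1,\delta(X,G)\}$ and $w=\operatorname{Exp}_X^{-1}(G)/a$. Convexity and the left inequality yield
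$$\langle g,w\rangle+\tfrac1{16}\langle\widetilde Hw,w\rangle\le-\Gamma/a.$$
The function minimized in Step 2 is therefore at most $-\Gamma/(64a)$ at $v=w/64$. By the right inequality and (2.1), the new gap satisfies
$$\Gamma^+\le\Gamma-\frac{\Gamma}{64\max\{1,\sqrt{2\Gamma}\}}.$$

So $\sqrt\Gamma$ decreases by a constant while $\Gamma\ge1/2$, and afterwards $\Gamma$ decreases geometrically. Step 2 starts with $\sqrt\Gamma=O(R^{19/20})$, and $\|g\|\le5R\sqrt{2\Gamma}$ throughout. It therefore ends after $O(R^{19/20}+\log(R/\varepsilon))$ iterations. At that point $\delta(X,G)\le\varepsilon$ by (2.1). □

COROLLARY 4.3. *Let $n\ge2$, $m\ge(nR)^{4C}$ and $e^{-R/\log R}\le\varepsilon\le R/2$. Consider the least number of queries with which a randomized method achieves $\delta(X,G)\le\varepsilon$, with probability at least $1/2$, on all data of radius $R$. As $R\to\infty$, this number is $\Theta(R/\log R)$ in each of the following cases:*

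*(a) the queries have order one and $n$ is fixed;*

*(b) the queries have order two and $n\le R$, in which case the constants are absolute.*

*Proof.* For $p\le2$ and $q=1$ we have $T\le(nR)^4$, so $\log T=O(\log R)$ in both cases. Apply Theorem 3.1, and Theorem 4.1 with accuracy $\min\{\varepsilon,1\}$. □

## 5. Conclusions

For many matrices of a fixed size $n\ge2$, the worst-case cost of computing the Karcher mean to a fixed accuracy from its cost function is $\Theta(R/\log R)$ evaluations. No refinement of the BB step-length can achieve the $\sqrt R$ behaviour suggested by the condition number. Neither can Hessians, randomization, or polynomially many parallel evaluations. A faster method must use the individual matrices.

The results are asymptotic and their constants are large, so they do not conflict with the fast convergence reported in [13] on moderately conditioned data. We have not determined the least $m$ for which the lower bound holds, nor whether the factor $n^2$ in the first-order upper bound can be removed. We also do not know whether the BB method with nonmonotone line-search itself attains the optimal order.
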